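# Near-Optimal Sample Complexity for Agnostic Reinforcement Learning under Gradient Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic policy learning in discounted MDPs with $A$ actions and effective horizon $H$, for a convex policy class with log-covering number $d$ that satisfies variational gradient dominance (VGD) with coefficient $\nu$. In this setting, Sherman, Koren and Mansour (2025b) gave actor-oracle efficient algorithms with rate $K^{-2/3}$ after $K$ iterations and sample complexity of order $\epsilon^{-15/2}$. We obtain three results: *(i)* an actor-oracle efficient algorithm that converges geometrically and has sample complexity of order $\epsilon^{-2}$; *(ii)* a variant of Conservative Policy Iteration with sample complexity $\widetilde O(\nu^3H^6d/\epsilon^2)$, which has no polynomial dependence on $A$; and *(iii)* a lower bound of $\widetilde\Omega(\nu^3H^5d/\epsilon^2)$ for all algorithms, valid when $d\ge H$ and $H$ is at least polylogarithmic. In that range, the minimax sample complexity is therefore determined up to logarithms and a single factor of $H$.

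## 1 Introduction

In agnostic policy learning, an agent must compete with the best policy in a class $\Pi$ that need not contain an optimal policy. Without further assumptions, this can require exponentially many samples (Jia et al., 2023). Sherman, Koren and Mansour (2025b), henceforth SKM, showed that polynomially many samples suffice when $\Pi$ is convex and satisfies the VGD condition, which is weaker than the usual combination of completeness and coverage.

Their main algorithm, Steepest Descent Policy Optimization (SDPO), has error $O(K^{-2/3})$ after $K$ iterations and $\widetilde O(n^{-2/15})$ after $n$ environment steps. It is *actor-oracle efficient* (AOE): it stores $O(1)$ outputs of the optimization oracle, called actors, and its objectives can be evaluated in polynomial time independent of the number of states. Conservative Policy Iteration (CPI) achieves $\widetilde O(n^{-1/3})$, but stores every actor it computes. All these bounds are polynomial in the number of actions. In this work, we ask how many samples and oracle calls the VGD setting actually requires.

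### 1.1 Our contributions

Below, $d$ denotes the log-covering number of $\Pi$ at an inverse-polynomial scale, which each theorem specifies.

**Geometric convergence with one actor.** Under the assumptions and oracle model of SKM, we give an AOE algorithm that makes $\widetilde O(\nu H\sqrt A)$ oracle calls, a number only polylogarithmic in $1/\epsilon$. It uses $\widetilde O(\nu^3H^6A^{3/2}d/\epsilon^2)$ samples (Theorem 1).

**Sample complexity for large action sets.** We give a first-order algorithm that uses $\widetilde O(\nu^3H^6d/\epsilon^2)$ samples (Theorem 2). The number of actions enters only through the scale of the cover. To our knowledge, this is the first such guarantee under VGD.

**A nearly matching lower bound.** We show that $\widetilde\Omega(\nu^3H^5d/\epsilon^2)$ samples are necessary (Theorem 3). Hence the joint dependence on $\nu$, $d$ and $\epsilon$ in both upper bounds is optimal up to logarithms. We do not close the remaining factor of $H$.

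| Method | Samples | Oracle calls (in $\epsilon$) | AOE |
|---|---|---|---|
| SDPO, DA-CPI, PMD (SKM) | $\mathrm{poly}(\nu,H,A,d)\,\epsilon^{-15/2}$ | $\epsilon^{-3/2}$ | ✓ |
| CPI (SKM) | $\mathrm{poly}(\nu,H,A,d)\,\epsilon^{-3}$ | $\epsilon^{-1}$ | ✗ |
| Variance-reduced CPI (Agarwal et al., 2023) | $\mathrm{poly}(H,A)\,C_\infty^2\,d\,\epsilon^{-2}$ | $\epsilon^{-2}$ | ✗ |
| **Theorem 1** | $\nu^3H^6A^{3/2}d\,\epsilon^{-2}$ | $\mathrm{polylog}(1/\epsilon)$ | ✓ |
| **Theorem 2** | $\nu^3H^6d\,\epsilon^{-2}$ | $\epsilon^{-1}$ | ✗ |
| **Theorem 3** (lower bound) | $\nu^3H^5d\,\epsilon^{-2}$ | | |

*Table 1: Comparison of guarantees, up to logarithms and error floors. The third row assumes approximate completeness and a coverage coefficient $C_\infty$. The other rows assume VGD.*

### 1.2 Related work

**Policy learning under gradient dominance.** The setting comes from Sherman et al. (2025a,b), and CPI is due to Kakade and Langford (2002). The closest work beyond these is Agarwal, Bullins and Singh (2023), who obtained the exponent $\epsilon^{-2}$ for CPI by combining Hessian-based variance reduction with a gradient dominance inequality. Their algorithm stores a mixture of order $\epsilon^{-2}$ actors, and their bound is polynomial in $A$. It is stated with quadratic dependence on $C_\infty$. Theorem 3 rules out quadratic dependence on $\nu$ under VGD alone.

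**Policy gradients in parameter space.** For smooth parametrizations satisfying a Euclidean form of gradient dominance, the rate $\widetilde O(\epsilon^{-2})$ is also known (Fatkhullin et al., 2023; Cesani et al., 2026). The upper bound of Cesani et al. is cubic in the dominance coefficient. Their lower bound of $\Omega(H^2/\epsilon^2)$ episodes does not grow with that coefficient or with the dimension. Paczolay et al. (2026) prove lower bounds for finding stationary points, in a black-box model that hides states and actions.

**Techniques.** Lemma 1 rests on the continuous-time Frank–Wolfe flow (see Chen et al., 2021). For convex objectives, minimization over contracted sets is studied by Doikov and Nesterov (2020). Algorithm 1 repeatedly optimizes a pessimistic importance sampling estimate, as in Metelli et al. (2018), and uses the logarithmic smoothing estimator of Sakhi et al. (2024).

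Tree-based variance reduction for Frank–Wolfe appears in Asi et al. (2021). John's theorem was used for exploration in linear bandits by Bubeck et al. (2012). The proof of Lemma 2 adapts an argument from $L_1$ subspace embeddings (Talagrand, 1990; Cohen and Peng, 2015).

The lower bound uses the self-loop construction of Azar et al. (2013) and reveals information sequentially, as in Carmon et al. (2020). It also draws on the principle that a shallow decision tree has an influential variable (O'Donnell et al., 2005).

## 2 Preliminaries

**Discounted MDPs.** We consider an MDP with finite state space $\mathcal S$, action set $\mathcal A$ of size $A\ge2$, costs $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$, and a fixed initial distribution. Let $H=1/(1-\gamma)$. The value of a policy $\pi\in\Delta(\mathcal A)^{\mathcal S}$ is $V(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t)$. We write $u$ for the uniform policy and $\|\pi\|=\max_s\|\pi_s\|_1$.

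**Learning objective.** Given a closed convex class $\Pi$, the goal is to compete with $V^\star(\Pi)=\min_{\pi\in\Pi}V(\pi)$. We write $\mathcal N(\rho)$ for the $\rho$-covering number of $\Pi$ in the norm $\|\cdot\|$. If $\Pi$ has affine dimension $D$, then $\mathcal N(\rho)\le(1+4/\rho)^D$.

### 2.1 Problem setup

We use the model of SKM. The learner starts episodes from the initial distribution and may end an episode after any step. Sample complexity counts time steps. An oracle optimizes a given objective over $\Pi$ up to a given additive error.

**Definition 1 (VGD).** The class $\Pi$ is $(\nu,\varepsilon_{\rm vgd})$-VGD, where $\nu\ge1$ and $\varepsilon_{\rm vgd}\ge0$, if every $\pi\in\Pi$ satisfies
$$E(\pi):=V(\pi)-V^\star(\Pi)-\varepsilon_{\rm vgd}\le\nu\max_{\tilde\pi\in\Pi}\langle\nabla V(\pi),\pi-\tilde\pi\rangle .$$

Our algorithms use episodes of a fixed length $m$. The *normalized cost* of such an episode is $C=H^{-1}\sum_{t<m}\gamma^tr(s_t,a_t)\in[0,1]$. The truncated value $V_m(\pi)=H\,\mathbb E_\pi C$ satisfies $0\le V-V_m\le H\gamma^m$. Throughout, $\epsilon,\delta\in(0,1]$.

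## 3 Policy learning via conservative mixtures

In this section, we present the three ingredients of our upper bounds. The two lemmas are proved in Appendix A.

**(i) VGD gives progress at every scale.** A Frank–Wolfe step must be short for the linearization to be accurate. However, a long sequence of short steps stays inside a contracted copy of $\Pi$. That copy therefore contains a much better policy, with no second-order loss.

**Lemma 1.** If $\Pi$ is convex and $(\nu,\varepsilon_{\rm vgd})$-VGD, then for all $\pi\in\Pi$ and $\eta\in(0,1)$,
$$\min_{y\in\Pi}E\big((1-\eta)\pi+\eta y\big)\le(1-\eta)^{1/\nu}E(\pi).$$

**(ii) Gradients at mixtures decompose exactly.** A *schedule* $\sigma$ is a distribution over $m$-tuples of policies. Draw a tuple from $\sigma$ and a uniform time $\tau\in\{0,\dots,m-1\}$. Run an episode that follows $\pi$ at time $\tau$ and the $t$-th policy of the tuple at each time $t\ne\tau$. Let $g_\sigma(\pi)$ be its expected normalized cost. We identify a policy $x$ with the constant schedule $(x,\dots,x)$. Since the expected cost is multilinear in the $m$ policies,
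$$\langle\nabla V_m(x),\pi-x\rangle=mH\big(g_x(\pi)-g_x(x)\big).\tag{1}$$

The policy $(1-\eta)x+\eta y$ can be executed by tossing $m$ independent coins of bias $\eta$, following $y$ on heads and $x$ on tails. Let $\sigma$ be this schedule conditioned on at least one head. Then
$$g_{(1-\eta)x+\eta y}=(1-\beta)\,g_x+\beta\,g_\sigma,\qquad\beta=1-(1-\eta)^m.\tag{2}$$
For small $\eta$, a crude estimate of $g_\sigma$ is thus enough to update an accurate estimate of $g_x$.

**(iii) A convex class has a universal exploration policy.** To estimate $g_\sigma$, we run $N$ episodes that follow an exploration policy $b$ at time $\tau$. If $(s_i,a_i)$ is the state-action pair at that time in episode $i$, an unbiased estimate is
$$\hat g_\sigma(\pi)=\frac1N\sum_{i=1}^NC_i\,\frac{\pi_{s_i,a_i}}{b_{s_i,a_i}}.\tag{3}$$
Uniform exploration gives error of order $\sqrt{Ad/N}$. Convexity lets us remove the factor $A$.

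**Lemma 2.** Let $\Pi$ be convex, let $\zeta\in(0,1]$, and let $d$ be a positive integer with
$$\mathcal N\big(\zeta/(54A^2d)\big)<2^d.\tag{4}$$
There is a policy $b$, independent of the MDP, with the following property. Let $(s_i,a_i,C_i)_{i\le N}$ be i.i.d., with $s_i$ from any distribution, $a_i\sim b_{s_i}$ and $C_i\in[0,1]$. If $\zeta'\in[\zeta,1]$ and
$$N\ge\frac{800\,d}{\zeta'^2}\log\frac{3072\,d^2}{\zeta'\delta},$$
then with probability at least $1-\delta$, the average (3) is within $\zeta'$ of its mean for all $\pi\in\Pi$ simultaneously.

## 4 Policy learning algorithms

In this section, we state our two algorithms and their guarantees. The proofs are in Appendix B.

### 4.1 Pessimistic trajectory optimization

Lemma 1 provides a good policy close enough to the current one to be evaluated by importance sampling over whole episodes. We use an estimate that is accurate for this policy and pessimistic for all others, so the oracle needs no trust-region constraint.

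> **Algorithm 1: Pessimistic trajectory optimization**
>
> **Input:** $\pi^1\in\Pi$ and $K,N,m,\lambda,\varepsilon_{\rm erm}$. For $k=1,\dots,K$:
>
> 1. Run $N$ episodes of length $m$ with $b^k=(1-\frac1m)\pi^k+\frac1mu$. For episode $i$, let $C_i$ be its normalized cost and $w_i(\pi)=\prod_{t<m}\pi_{s_t,a_t}/b^k_{s_t,a_t}$.
> 2. Let $\pi^{k+1}$ be an $\varepsilon_{\rm erm}$-approximate maximizer over $\Pi$ of
> $$\widehat J_k(\pi)=\frac1{\lambda N}\sum_{i=1}^N\log\big(1+\lambda\,w_i(\pi)(1-C_i)\big).$$
>
> **Return** $\pi^{K+1}$.

**Theorem 1.** Let $\Pi$ be convex and $(\nu,\varepsilon_{\rm vgd})$-VGD. For $K\ge1$ and $N\ge2$, set
$$m=\lceil H\log N\rceil+1,\qquad\Lambda=\log\frac{2K\,\mathcal N(1/(AmN))}{\delta},\qquad\lambda=\sqrt{\Lambda/N}.$$
With probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$V(\pi^{K+1})-V^\star(\Pi)\le H\exp\Big(-\frac K{\nu m\sqrt A}\Big)+\nu mH\sqrt A\,\Big(26\sqrt{\frac\Lambda N}+\varepsilon_{\rm erm}\Big)+\varepsilon_{\rm vgd}.$$

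If $\varepsilon_{\rm erm}\le\epsilon/(3\nu mH\sqrt A)$, error $\epsilon+\varepsilon_{\rm vgd}$ therefore takes $K=\lceil\nu m\sqrt A\log(3H/\epsilon)\rceil$ oracle calls and $KNm=\widetilde O(\nu^3H^6A^{3/2}\Lambda/\epsilon^2)$ time steps. The statistical and oracle errors enter linearly, whereas in the SDPO bound they enter under a square root and are multiplied by $K^{1/6}$.

The algorithm is AOE, since it keeps one actor between iterations and evaluates $\widehat J_k(\pi)$ with $Nm$ queries to $\pi$. Unlike the SDPO objective, $-\widehat J_k$ need not be convex in $\pi$. Our next algorithm uses only linear objectives.

### 4.2 Dyadic Conservative Policy Iteration

We apply (2) along the binary expansion of the iteration counter. Each gradient estimate then accumulates only logarithmically many errors.

> **Algorithm 2: Dyadic CPI**
>
> **Input:** $\pi^0\in\Pi$, parameters $K,m,\alpha,\zeta,d,\delta$, and the policy $b$ of Lemma 2. For $k=0,\dots,K-1$:
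>
> 1. If $k=0$, set $\beta_0=1$ and $\sigma_0=\pi^0$. Otherwise, let $2^l$ be the largest power of two dividing $k$, and let $k'=k-2^l$. Write $\pi^k=(1-\eta)\pi^{k'}+\eta y$, where $1-\eta=(1-\alpha)^{2^l}$ and $y$ is a convex combination of $\tilde\pi^{k'},\dots,\tilde\pi^{k-1}$. Let $\beta_k,\sigma_k$ be the corresponding weight and schedule in (2).
> 2. If $\beta_k\le\zeta$, set $\hat g_{\sigma_k}=0$. Otherwise, compute $\hat g_{\sigma_k}$ by (3) from $N_k=\lceil800\,d\,(\beta_k/\zeta)^2\log(3072\,d^2K/(\zeta\delta))\rceil$ fresh episodes.
> 3. Set $\hat g_k=(1-\beta_k)\hat g_{k'}+\beta_k\hat g_{\sigma_k}$, omitting the first term when $k=0$.
> 4. Let $\tilde\pi^k$ be a $\zeta$-approximate minimizer of $\hat g_k$ over $\Pi$, and set $\pi^{k+1}=(1-\alpha)\pi^k+\alpha\tilde\pi^k$.
>
> **Return** $\pi^K$.

**Theorem 2.** Let $\Pi$ be convex and $(\nu,\varepsilon_{\rm vgd})$-VGD. Let $m$ be the least integer with $m\ge H$ and $\nu mH\gamma^m\le\epsilon/16$, and set
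$$\alpha=\frac\epsilon{16\nu H^3},\qquad K=\Big\lceil\frac\nu\alpha\log\frac{4H}\epsilon\Big\rceil,\qquad\zeta=\frac\epsilon{4\nu mH(3+2\log_2K)}.$$
Let $d$ satisfy (4). With probability at least $1-\delta$, Algorithm 2 returns $\pi^K\in\Pi$ with $V(\pi^K)-V^\star(\Pi)\le\epsilon+\varepsilon_{\rm vgd}$. The number of time steps it uses is at most
$$\frac{\nu^3H^6d}{\epsilon^2}\cdot\mathrm{polylog}\Big(\frac{e\nu Hd}{\epsilon\delta}\Big).$$

If $\Pi$ has affine dimension $D\ge1$, then (4) holds with $d=O(D\log(AD/\zeta))$, so the bound is logarithmic in $A$. Constructing $b$ takes no samples, but we do not claim that it is computationally efficient.

If $\Pi$ is the convex hull of a finite class $\Pi_0$, one may instead take $b=u$. The summands of (3) are then at most $A$ and have second moment at most $A$. Bernstein's inequality and a union bound over $\Pi_0$ replace Lemma 2, giving the same guarantee with $A\log(2|\Pi_0|)$ in place of $d$.

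## 5 A sample complexity lower bound

The following bound applies to every algorithm, regardless of its computational cost and of whether its output lies in $\Pi$.

**Theorem 3.** There are absolute constants $c,C_0>0$ for which the following holds. Let $\nu\ge1$ and $\ell=\log(e\nu Hd/\epsilon)$, and suppose that
$$C_0\ell^4\le A\le\frac{\min\{H,d\}}{C_0\ell^2}.$$
There exist a convex class $\Pi$ of affine dimension at most $d$ and a finite family of MDPs with $A$ actions and effective horizon $H$, such that:

1. $\Pi$ is $(\nu,0)$-VGD in every MDP of the family.
2. Any algorithm that, in every MDP of the family, returns $\hat\pi$ with $V(\hat\pi)\le V^\star(\Pi)+\epsilon$ with probability at least $2/3$ needs a budget of at least
$$c\,\frac{\nu^3H^3A^2d}{\ell^3\epsilon^2}$$
time steps.

When $d\ge H\ge2C_0^2\ell^6$, the choice $A=\lfloor H/(C_0\ell^2)\rfloor$ gives $\widetilde\Omega(\nu^3H^5d/\epsilon^2)$. One may also take $H,A,d$ polylogarithmic in $\nu/\epsilon$. Thus the exponent of $\nu$ cannot be lowered even at the price of an arbitrary polynomial in $H,A,d$.

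The construction, given in Appendix C, hides $T\approx\nu A$ keys in the same $d$ coordinates. Playing one key unlocks a weak signal, worth about $\epsilon/T$, that identifies the next. Learning a key takes about $(d/A)H^3(T/\epsilon)^2$ steps, and the keys must be learned in order. The main difficulty is to ensure VGD at policies that mix many keys. We achieve this by scoring each episode through a binary search over the keys.

## A Proofs for Section 3

### A.1 Analysis preliminaries

We use two known results.

**Lemma 3 (Smoothness; SKM).** For all policies $x,y$,
$$|V(y)-V(x)-\langle\nabla V(x),y-x\rangle|\le H^3\|y-x\|^2.$$

**Lemma 4 (John's theorem; see Ball, 1997).** Every convex body in $\mathbb R^D$ has an invertible affine image $\Theta$ that contains the Euclidean unit ball and admits a finitely supported random unit vector $z$ with
$$\mathbb Ez=0,\qquad\mathbb Ezz^\top=I/D,\qquad1+\langle z,\theta\rangle\ge0\ \text{ for all }\theta\in\Theta.$$

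Here $-z$ ranges over contact points of $\Theta$ with the ball.

Suppose $x\in\Pi$, and $y$ minimizes $\langle\nabla V(x),\cdot\rangle$ over $\Pi$ up to error $\varepsilon$. Lemma 3, VGD and $\|y-x\|\le2$ give the usual Frank–Wolfe inequality: for $\alpha\in[0,1]$,
$$E\big((1-\alpha)x+\alpha y\big)\le(1-\alpha/\nu)E(x)+\alpha\varepsilon+4H^3\alpha^2.\tag{5}$$

### A.2 Proof of Lemma 1

Starting from $\pi$, take $n$ exact Frank–Wolfe steps of size $\alpha=1-(1-\eta)^{1/n}$. By convexity, the final point equals $(1-\eta)\pi+\eta y_n$ for some $y_n\in\Pi$. By (5),
$$E\big((1-\eta)\pi+\eta y_n\big)\le(1-\alpha/\nu)^nE(\pi)+4H^3n\alpha^2.$$
As $n\to\infty$, we have $n\alpha\to-\log(1-\eta)$ and $n\alpha^2\to0$. The right side therefore tends to $(1-\eta)^{1/\nu}E(\pi)$. The minimum in the statement is attained because $\Pi$ is compact. ∎

### A.3 Proof of Lemma 2

**Reduction to dimension $d$.** Let $\rho=\zeta/(27A^2)$ and pick $x_0\in\Pi$. For as long as possible, pick $x_i\in\Pi$ at distance greater than $\rho$ from the affine hull of $x_0,\dots,x_{i-1}$.

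Suppose this process reaches $x_d$. The $2^d$ points
$$x_0+\frac1d\sum_{i\in I}(x_i-x_0),\qquad I\subseteq[d],$$
lie in $\Pi$. By considering the largest index at which two subsets differ, we see that these points are more than $\rho/d$ apart. Hence $\mathcal N(\rho/(2d))\ge2^d$, contradicting (4).

Thus $\Pi$ lies within distance $\rho$ of the affine hull of at most $d$ policies. Enlarge this hull to an affine space $\mathcal L$ of arrays with unit row sums that contains $u$ and has dimension $D\in[1,d]$. The polytope $\Pi'=\mathcal L\cap\Delta(\mathcal A)^{\mathcal S}$ also has dimension $D$, since $u$ is strictly positive.

Given $\pi\in\Pi$, take $p\in\mathcal L$ with $\|p-\pi\|\le\rho$. All entries of $p$ are at least $-\rho$, so
$$\pi'=\frac{p+A\rho\,u}{1+A\rho}\in\Pi',\qquad\|\pi'-\pi\|\le3A\rho.\tag{6}$$

**The exploration policy.** Parametrize $\Pi'$ affinely as $\{\pi^\theta:\theta\in\Theta\}$, with $\Theta$ and $z$ as in Lemma 4. Let $\pi^\circ$ be the policy with $\theta=0$, and define
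$$b=(\pi^\circ+u)/2.$$
Each entry of $\pi^\theta$ is an affine function of $\theta$ that is nonnegative on the unit ball. Hence $\pi^\theta_{s,a}=\pi^\circ_{s,a}(1+\langle z_{s,a},\theta\rangle)$ for some $z_{s,a}$ with $\|z_{s,a}\|_2\le1$. Set $\bar\theta=(1,\theta)$ and $\psi_{s,a}=(\pi^\circ_{s,a}/b_{s,a})(1,z_{s,a})$. Then
$$\pi^\theta_{s,a}/b_{s,a}=\langle\bar\theta,\psi_{s,a}\rangle,\qquad\|\psi_{s,a}\|_2^2\le8.$$

Let $\Psi$ be a random vector, independent of the sample, whose law is the equal mixture of the laws of $\psi_{s_1,a_1}$ and $(1,z)$. For every $\theta\in\Theta$, the variable $\langle\bar\theta,\Psi\rangle$ is nonnegative and has mean one.

The matrix $\Sigma=\mathbb E\Psi\Psi^\top$ satisfies $\Sigma\succeq I/(2D)$. Hence $|\psi^\top\Sigma^{-1}\psi'|\le16D$ for all $\psi,\psi'$ in the support of $\Psi$. Moreover, every vector $\xi$ satisfies
$$\langle\bar\theta,\xi\rangle=\mathbb E_\Psi\big[\langle\bar\theta,\Psi\rangle\,\Psi^\top\Sigma^{-1}\xi\big].\tag{7}$$
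Taking $\xi$ in the support of $\Psi$ shows that $\langle\bar\theta,\Psi\rangle\le16D$.

**Concentration.** Now let
$$\xi=\frac1N\sum_iC_i\psi_{s_i,a_i}-\mathbb E[C_1\psi_{s_1,a_1}],$$
so that the estimation error at $\pi^\theta$ is $\langle\bar\theta,\xi\rangle$. Fix $\psi$ in the support of $\Psi$. The variables $C_i\psi^\top\Sigma^{-1}\psi_{s_i,a_i}$ have absolute value at most $16D$ and second moment at most $2\psi^\top\Sigma^{-1}\psi\le32D$. With $t=\zeta'/3$, Bernstein's inequality gives
$$\Pr\big(|\psi^\top\Sigma^{-1}\xi|>t\big)\le2e^{-Nt^2/(86D)}.$$
We also always have $|\psi^\top\Sigma^{-1}\xi|\le32D$. By (7),
$$\sup_{\theta\in\Theta}|\langle\bar\theta,\xi\rangle|\le t+512D^2\,\Pr\nolimits_\Psi\big(|\Psi^\top\Sigma^{-1}\xi|>t\big).$$
By Markov's inequality, the last term exceeds $t$ with probability at most $1024D^2t^{-1}e^{-Nt^2/(86D)}\le\delta$. Outside this event, the error on $\Pi'$ is at most $2t$.

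Finally, $b\ge1/(2A)$ entrywise. Replacing $\pi'$ by $\pi$ in (6) therefore changes the estimate by at most $6A^2\rho$ and its mean by at most $3A\rho$. These sum to at most $\zeta/3\le t$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

Fix $k$ and condition on the earlier iterations. Write $w$ and $C$ for the weight and normalized cost of one episode, and let
$$J(\pi)=\mathbb E[w(\pi)(1-C)]=1-V_m(\pi)/H.$$

For a random variable $X\ge0$,
$$\mathbb E[1+\lambda X]\le e^{\lambda\mathbb EX},\qquad\mathbb E\big[(1+\lambda X)^{-1}\big]\le e^{-\lambda\mathbb EX+\lambda^2\mathbb EX^2}.$$
Apply Markov's inequality to products of $N$ independent copies, and recall that $\Lambda/(\lambda N)=\lambda$. Each of the two inequalities
$$\mathbb EX-\lambda\mathbb EX^2-\lambda\;\le\;\frac1{\lambda N}\sum_i\log(1+\lambda X_i)\;\le\;\mathbb EX+\lambda\tag{8}$$
then fails with probability at most $e^{-\Lambda}$.

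**Pessimism over the class.** Take a minimal cover of $\Pi$ at radius $\rho=1/(AmN)$, and add $\rho$ to every entry of each of its policies. Every $\pi\in\Pi$ is bounded entrywise by one of the resulting arrays $\bar\pi$. The rows of $\bar\pi$ sum to $1+1/(mN)$, so
$$\mathbb E[w(\bar\pi)-w(\pi)]=\Big(1+\frac1{mN}\Big)^m-1\le\frac2N.$$
Apply the upper bound in (8) to $X=w(\bar\pi)(1-C)$ for each $\bar\pi$. Since $\widehat J_k$ is entrywise nondecreasing,
$$\widehat J_k(\pi)\le\widehat J_k(\bar\pi)\le J(\pi)+\frac2N+\lambda\qquad\text{for all }\pi\in\Pi.\tag{9}$$

**Accuracy at a good policy.** Let $\eta=1/(m\sqrt A)$, and let $x=(1-\eta)\pi^k+\eta y$ attain the minimum in Lemma 1. This policy does not depend on the new episodes. By Cauchy–Schwarz, at every state,
$$\sum_a\frac{x_{s,a}^2}{b^k_{s,a}}\le\frac{(1-\eta)^2}{1-1/m}+\eta^2mA\sum_ay_{s,a}^2\le1+\frac3m.$$
Hence $\mathbb Ew(x)^2\le e^3$, and the lower bound in (8) gives
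$$\widehat J_k(x)\ge J(x)-(e^3+1)\lambda.\tag{10}$$

**The recursion.** Inequalities (9) and (10) hold in all iterations except with probability $K(\mathcal N(\rho)+1)e^{-\Lambda}\le\delta$. Combine them with $\widehat J_k(\pi^{k+1})\ge\widehat J_k(x)-\varepsilon_{\rm erm}$ and $\gamma^m\le1/N$ to obtain
$$V(\pi^{k+1})\le V(x)+H\Big((e^3+2)\lambda+\frac3N+\varepsilon_{\rm erm}\Big)\le V(x)+H(26\lambda+\varepsilon_{\rm erm}),$$
where the last step uses $\Lambda\ge\log2$. By the choice of $x$,
$$E(\pi^{k+1})\le(1-\eta)^{1/\nu}E(\pi^k)+H(26\lambda+\varepsilon_{\rm erm}).$$
Unrolling this recursion, with $(1-\eta)^{1/\nu}\le1-\eta/\nu$ and $E(\pi^1)\le H$, proves the theorem. ∎

### B.2 Proof of Theorem 2

**Gradient error.** When $\beta_k>\zeta$, apply Lemma 2 conditionally on the past, with accuracy $\zeta/\beta_k$ and confidence parameter $\delta/K$. When $\beta_k\le\zeta$, use $0\le g_{\sigma_k}\le1$. With probability at least $1-\delta$, we get
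$$\beta_k\sup_\Pi|\hat g_{\sigma_k}-g_{\sigma_k}|\le\zeta\qquad\text{for all }k<K.$$
By (2), the error of $\hat g_k$ exceeds that of $\hat g_{k'}$ by at most $\zeta$. Passing from $k$ to $k'$ deletes one nonzero binary digit, and $k<K$ has at most $\log_2K$ such digits. Therefore
$$\sup_\Pi|\hat g_k-g_{\pi^k}|\le\zeta(1+\log_2K).$$

**Convergence.** The derivative of $\mathbb E_x[r(s_t,a_t)]$ in the direction $\pi-x$ is a sum of $t+1$ differences of numbers in $[0,1]$. Hence
$$|\langle\nabla V(x)-\nabla V_m(x),\pi-x\rangle|\le\sum_{t\ge m}(t+1)\gamma^t=\gamma^m(mH+H^2)\le\frac\epsilon{8\nu}.$$
By (1), $\tilde\pi^k$ minimizes $\langle\nabla V(\pi^k),\cdot\rangle$ over $\Pi$ up to error
$$mH\zeta(3+2\log_2K)+\frac\epsilon{4\nu}=\frac\epsilon{2\nu}.$$
Iterating (5) gives $E(\pi^K)\le He^{-\alpha K/\nu}+\epsilon/2+4\nu H^3\alpha\le\epsilon$.

**Number of samples.** At most $K/2^l$ positive indices $k<K$ are divisible by $2^l$. If $2^l$ is the largest power of two dividing $k$, then $\beta_k\le\min\{1,\alpha m2^l\}$. Summing two geometric series,
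$$\sum_{k<K}\beta_k^2\le1+\sum_{l\ge0}\frac K{2^l}\min\{1,\alpha m2^l\}^2\le1+4K\alpha m.$$
Episodes are drawn only when $\beta_k>\zeta$, so rounding $N_k$ costs at most a constant factor. The number of time steps is thus
$$O\Big(\frac{md\,(1+K\alpha m)}{\zeta^2}\log\frac{dK}{\zeta\delta}\Big).$$
Substituting $m=\widetilde O(H)$, $K\alpha=\widetilde O(\nu)$ and $1/\zeta=\widetilde O(\nu H^2/\epsilon)$ completes the proof. ∎

## C Proofs for Section 5

The notation introduced in this appendix is local to it.

### C.1 The construction

**Parameters.** For an absolute constant $c_1$, let
$$\kappa=\lceil c_1\ell\rceil,\qquad w=\lfloor A/16\rfloor,\qquad B=\lfloor d/A\rfloor.$$
Let $T=2^{L-1}$ be the largest power of two not exceeding $\nu w/(32\kappa)$, and set
$$h=\frac{16\epsilon}T,\quad m_0=(L\kappa+1)w,\quad n_0=\Big\lfloor\frac{BH^3}{1536h^2}\Big\rfloor,\quad n=\frac{Tn_0}2,\quad\bar n=2n+H.$$
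Both $T$ and $\bar n$ are bounded by a fixed polynomial in $\nu Hd/\epsilon$. Choosing first $c_1$ and then $C_0$ large enough therefore ensures
$$2^\kappa\ge\max\{68\kappa^3T,\,8T\bar n\},\quad w\ge160\kappa^4,\quad B\ge4\kappa,\quad H\ge\max\{2m_0,96\}.\tag{11}$$
In particular, $2\le L\le\kappa$ and $n_0\ge1$.

**Rounds and keys.** An instance is specified by *keys* $v^1,\dots,v^T\in[A]^B$. An episode begins with $L\kappa+1$ *rounds*, which have zero cost. In each round, a fresh uniform context $i\in[B]$ is shown and the agent takes $w$ actions. The state records all contexts and actions of the episode so far.

A round with context $i$ *hits* key $j$ if one of its actions equals $v^j_i$. The first $L\kappa$ rounds form $L$ *blocks* of $\kappa$ rounds each. A block *passes* key $j$ if all its rounds hit that key.

**The score.** The transcript $z$ of these $m_0$ steps determines an index $J\in\{0,\dots,T\}$. If the first block passes key $T$, set $J=T$. Otherwise, run a binary search on $\{0,\dots,T-1\}$. Given the interval $[a,a+2^l)$, test whether the next unused block passes key $a+2^{l-1}$. Keep the upper half if it does, and the lower half if it does not.

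Each key labels exactly one internal node of this search tree, and key $T$ labels the root. Reaching leaf $j$ requires passing the test of key $j$ if $j\ge1$, and failing the test of key $j+1$ if $j<T$. Define
$$G(z)=J+\tfrac12\,\mathbf 1\{J=T\text{, or the last round hits key }J+1\}.$$

**Costs.** After the last round, the state is $z$. There, every action costs $1$. The process moves to an absorbing state of zero cost with probability $f(G(z))$ and otherwise stays at $z$, where
$$f(G)=\frac1\gamma\Big(\frac1{H/2-hG}-\frac1H\Big).$$
By (11), $H/2-hG\in[H/4,H/2]$. Hence, over the range of scores,
$$\frac1H\le f\le\frac12,\qquad|f(G+\tfrac12)-f(G)|\le\frac{16h}{H^2}.\tag{12}$$
The cost-to-go at $z$ is $1/(1-\gamma+\gamma f)=H/2-hG(z)$. Every policy therefore satisfies
$$V(\pi)=\gamma^{m_0}\big(H/2-h\,\mathbb E_\pi G\big),\qquad\gamma^{m_0}\ge\tfrac12.\tag{13}$$
The keys affect only the exit probabilities.

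**The policy class.** Let $\Pi$ consist of the policies $x\in\Delta([A])^B$ that draw each action from $x_i$ when the context is $i$, and act uniformly after the last round. This class is convex and has affine dimension $B(A-1)\le d$. Each key is a deterministic policy in $\Pi$, and $v^T$ attains the maximal score $T+\frac12$ with certainty.

### C.2 Verifying the VGD condition

**Lemma 5.** For every choice of keys, $\Pi$ is $(\nu,0)$-VGD.

*Proof.* Fix $x\in\Pi$ and let $F=\mathbb E_xG$. Under $x$ the rounds are independent. A round hits key $j$ with probability
$$p_j=\frac1B\sum_i\Big(1-(1-x_{i,v_i^j})^w\Big),$$
and a block passes it with probability $q_j=p_j^\kappa$.

Put $X_j=j+p_{j+1}/2$, with $p_{T+1}=1$. Then $F=\mathbb EX_J$ is a polynomial in $p_1,\dots,p_T$, and $X_{j+1}-X_j\ge\frac12$.

Let $\omega_j$ be the probability that the search visits node $j$. Let $\Gamma_j$ be the mean of $X_J$ when the search continues from the upper child of $j$, minus the corresponding mean for the lower child. Then $\frac12\le\Gamma_j\le2T$ and
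$$\partial_jF:=\frac{\partial F}{\partial p_j}=\omega_j\Gamma_j\,\kappa p_j^{\kappa-1}+\tfrac12\Pr(J=j-1)\ge0.$$
Define
$$I_j=(1-p_j)\,\partial_jF,\qquad W_j=\omega_j\Gamma_jq_j(1-q_j),\qquad\phi=\Pr(J<T).$$
For $p\in[0,1]$ and $q=p^\kappa$, we have
$$q(1-q)\le\kappa p^{\kappa-1}(1-p)\le2\kappa q(1-q)+2\kappa2^{-\kappa}.\tag{14}$$
The first inequality uses $1-q\le\kappa(1-p)$. The second follows by treating $p\ge\frac12$ and $p<\frac12$ separately. In particular, $W_j\le I_j$.

The *main path* starts at the root and always takes the more likely outcome, breaking ties arbitrarily. Let $j^\star$ be its leaf, and let $M$ be the largest $I_j$ among its at most $L$ internal nodes. The search leaves this path at node $j$ with probability $\omega_ja_j$, where $a_j=\min\{q_j,1-q_j\}$. Note that
$$\omega_ja_j\Gamma_j\le2W_j.\tag{15}$$

**Step 1: $\sum_jW_j\le2\kappa^2M$.** Fix a node $j$ on the main path, and condition on entering the subtree of its less likely child. Let $Y_l$ be the conditional mean of $X_J$ after $l$ further tests. Let $\bar Y$ be the mean of $X_J$ from the other child of $j$.

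All leaf values of the subtree lie on one side of $\bar Y$, so $\mathbb E|Y_l-\bar Y|=\Gamma_j$ for every $l$. Hence $\mathbb E|Y_{l+1}-Y_l|\le2\Gamma_j$. On the other hand, the test at a node $j'$ has mean absolute increment $2q_{j'}(1-q_{j'})\Gamma_{j'}$.

The sum of $W_{j'}$ over one level of the subtree is therefore at most $\omega_ja_j\Gamma_j\le2W_j$. The subtree has at most $L-1$ levels of tests. Summing over the main path gives $\sum_jW_j\le L(2L-1)M\le2\kappa^2M$.

**Step 2: $\phi\le8\kappa M$.** By (15) and $\Gamma_j\ge\frac12$, we have $\Pr(J\ne j^\star)\le4\kappa M$. This proves the claim if $j^\star=T$ or if $\Pr(J\ne j^\star)\ge\frac12$.

Otherwise, node $j^\star+1$ is on the main path, and
$$\tfrac12\le\Pr(J=j^\star)\le1-q_{j^\star+1}\le\kappa(1-p_{j^\star+1}).$$
Thus $M\ge I_{j^\star+1}\ge\frac1{2\kappa}\cdot\frac14$, which again proves the claim.

**Step 3: an ascent direction.** Choose $j$ on the main path with $I_j=M$. A dot denotes the derivative at $x$ in the direction $v^j-x$. Direct differentiation gives $\dot p_j=w(1-p_j)$.

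Every entry $y$ of $x$ satisfies $\dot y\ge-y$. Moreover,
$$wy(1-y)^{w-1}\le8\kappa(1-y)^w+2^{-\kappa}.$$
Indeed, if $wy\le4\kappa$, then $y\le\frac12$ and the first term suffices. If $wy>4\kappa$, the left side is at most $wye^{-wy/2}\le4\kappa e^{-2\kappa}\le2^{-\kappa}$.

It follows that $\dot p_{j'}\ge-8\kappa(1-p_{j'})-2^{-\kappa}$ for every $j'$. Therefore
$$\dot F\ge wM-\sum_{j'\ne j}\big(8\kappa I_{j'}+2^{-\kappa}\partial_{j'}F\big).\tag{16}$$

The visit probabilities of the non-root nodes sum to $(L-1)\phi$. If $j$ is not the root, then the main path fails the root test, so $\phi\ge\frac12$. In either case, $\sum_{j'\ne j}\omega_{j'}\le(L+1)\phi\le2\kappa\phi$. By (14) and $\Gamma_{j'}\le2T$,
$$\sum_{j'\ne j}I_{j'}\le2\kappa\sum_{j'}W_{j'}+8\kappa^2T2^{-\kappa}\phi+\frac\phi2,\qquad\sum_{j'\ne j}\partial_{j'}F\le4\kappa^2T\phi+\frac\phi2.$$
By (11) and Steps 1 and 2, the sum in (16) is at most
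$$32\kappa^4M+6\kappa\phi\le80\kappa^4M\le wM/2.$$
Hence $\dot F\ge wM/2$, and
$$T+\tfrac12-F\le2T\phi\le16\kappa TM\le\frac{32\kappa T}w\dot F\le\nu\dot F.$$
By (13), this says that $V(x)-V^\star(\Pi)\le\nu\langle\nabla V(x),x-v^j\rangle$. ∎

### C.3 The keys must be learned in order

Draw the keys independently and uniformly, and consider any algorithm with a budget of $n$ steps. Divide these steps into $T/2$ *phases* of $n_0$ steps each. Append to the last phase an *evaluation episode*, in which the output policy plays only the first $m_0$ steps.

Let $\mathcal E$ be the event that, for some $j$, a block completed in phase $j$ passes a key of index at least $j$. This includes keys that the search does not test on that block.

**Lemma 6.** $\Pr(\mathcal E)\le1/4$.

*Proof.* We condition on the internal randomness of the algorithm, including that used in the evaluation episode. Its actions are then determined by its observations.

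**A truncated process.** Modify the environment so that, during phase $j$, scores are computed with all tests of keys $j,\dots,T$ declared failed. The original and truncated processes can be coupled to agree until $\mathcal E$ first occurs. It therefore suffices to bound $\Pr(\mathcal E)$ in the truncated process. In that process, the transitions of phase $j$ depend only on $v^1,\dots,v^j$, and they depend on $v^j$ only through the half point awarded for the last round.

**Informed rounds.** Just before the context of a round is drawn, the past determines, for each $i\in[B]$, the set $S_i$ of at most $w$ actions that the algorithm would take in that round given context $i$. Call the round *informed about key $j$* if $v_i^j\in S_i$ for more than $B/2$ contexts $i$. If $v^j$ is uniform and independent of these sets, this has probability at most
$$2^B(w/A)^{B/2}\le2^{-B}.$$

Let $\mathcal B_j$ be the event that some round whose first action occurs by the end of phase $\min\{j,T/2\}$ is informed about key $j$. Let $P$ be the joint law of the keys and the history through that phase. Let $P_0$ be the same law when the half point for hitting key $j$ is never awarded. Under $P_0$, the history is independent of $v^j$, so $P_0(\mathcal B_j)\le\bar n2^{-B}$.

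The two laws differ in at most $n_0$ transitions, each of which is a Bernoulli trial. By (12), each corresponding factor of $dP/dP_0$ has conditional second moment under $P_0$ at most
$$1+\frac{(16h/H^2)^2}{1/(2H)}=1+\frac{512h^2}{H^3}.$$
By the choice of $n_0$, we get $\mathbb E_{P_0}(dP/dP_0)^2\le e^{B/3}\le2^{B/2}$. Cauchy–Schwarz now gives
$$P(\mathcal B_j)\le\sqrt{\bar n}\,2^{-B/4}\le\bar n2^{-\kappa}.$$

**Uninformed blocks.** Given the keys and the past, a round that is not informed about a key hits it with probability at most $\frac12$. Thus, for a given block and key, the probability that all $\kappa$ rounds are uninformed and all hit is at most $2^{-\kappa}$.

At most $\bar n$ blocks are begun, since each time step accounts for at most one by a reset and one by a transition, and the evaluation episode adds at most $H$. If $\mathcal E$ occurs and no $\mathcal B_j$ does, then some block passes a key about which all its rounds are uninformed. By a union bound and (11),
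$$\Pr(\mathcal E)\le2T\bar n2^{-\kappa}\le\tfrac14.\qquad∎$$

### C.4 Proof of Theorem 3

The first claim is Lemma 5. For the second, suppose an algorithm with budget $n$ succeeds with probability at least $2/3$ on every instance.

When it succeeds, (13) gives
$$\mathbb E_{\hat\pi}\big[T+\tfrac12-G\big]\le\frac{2\epsilon}h=\frac T8.$$
By Markov's inequality, the evaluation episode then has $J\ge T/2$ with probability at least $3/4$. In that case one of its blocks passes key $J$, so $\mathcal E$ occurs. Hence $\Pr(\mathcal E)\ge\frac23\cdot\frac34=\frac12$, contradicting Lemma 6.

The budget must therefore exceed $n$. Since $T>\nu w/(64\kappa)$,
$$n=\Omega\Big(\frac{T^3BH^3}{\epsilon^2}\Big)=\Omega\Big(\frac{\nu^3H^3A^2d}{\ell^3\epsilon^2}\Big).\qquad∎$$
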